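# The spiked matrix model with an unknown generative prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative prior allows a rank-one signal to be recovered at noise levels where principal component analysis fails, and in the cases studied by Aubin et al. this gain comes at no computational cost. Their analysis assumes that the generator is known. We ask what happens when it has to be learned from the noisy matrices themselves. We observe $n$ spiked Wigner matrices, each too noisy for principal component analysis. Their spikes come from one unknown single-layer network with $k$ latent variables and an odd activation. We prove that order $k$ matrices suffice statistically, whereas polynomial estimators of degree up to a power of $k$ need order $k^2$. At strong compression we find the exact constant in front of $k^2$, and attain it in polynomial time with a spectral method built from non-crossing words. For the sign activation we also find the exact constant in front of $k$.

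## 1 Introduction

Prior knowledge about a signal is useful to the extent that an algorithm can exploit it. In sparse principal component analysis (PCA), a spike with $k$ non-zero entries can be found from about $k$ samples, up to logarithms, while efficient methods appear to need about $k^2$ [1].

Aubin, Loureiro, Maillard, Krzakala and Zdeborová [2] replaced sparsity by a random generative network and found no such gap in the cases they analysed. They also introduced a spectral method, linearized approximate message passing (LAMP), which beats PCA by using the covariance of the spikes. Cocola, Hand and Voroninski [3] reached a similar conclusion from the optimization landscape.

In these works the generator is given, or its covariance is estimated from clean spikes. But when spikes can only be measured through noise, there are no clean examples. This leads to our question: *how many noisy matrices does it take before their common, unknown prior starts to help?*

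**Spiked Wigner matrices with a common prior.** We observe

$$
Y^a=\frac{1}{\sqrt p}\,v^a(v^a)^\top+\sqrt\Delta\,\xi^a\in\mathbb R^{p\times p},\qquad a=1,\dots,n. \tag{1}
$$

The $\xi^a$ are independent GOE matrices with $\mathbb E(\xi^a_{ij})^2=1+\delta_{ij}$. We want to estimate one spike, $v=v^1$. The quality of a matrix-valued estimator $f=f(Y^1,\dots,Y^n)$ is

$$
\mathrm{Corr}(f)=\frac{\mathbb E\langle f,vv^\top\rangle}{p\,(\mathbb E\|f\|_F^2)^{1/2}} .
$$

*Weak recovery* means $\liminf\mathrm{Corr}(f)>0$. For a unit vector $\hat v$ and $f=\hat v\hat v^\top$, the correlation is $\mathbb E(\hat v\cdot v)^2/p$.

### 1.1 The generative model

We use the single-layer prior of [2]:

$$
v^a=\varphi\Big(\frac{1}{\sqrt k}Wz^a\Big). \tag{2}
$$

The matrix $W\in\mathbb R^{p\times k}$ and the vectors $z^a\in\mathbb R^k$ have independent standard Gaussian entries, and **none of them is observed**.

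The activation $\varphi$ is known, measurable and odd, with $|\varphi(x)|\le C(1+|x|)$. For $g\sim\mathcal N(0,1)$ we assume

$$
\mathbb E\varphi(g)^2=1,\qquad b:=(\mathbb E\,g\varphi(g))^2>0 .
$$

Thus $b=1$ for the linear activation and $b=2/\pi$ for the sign.

Throughout, $\Delta$ is fixed, $k\to\infty$ and $k\le p\le k^{O(1)}$. The compression ratio $\alpha=p/k$ may be fixed or may diverge. PCA on one matrix works for $\Delta<1$. When $W$ is known, the threshold found in [2] is $\Delta_c=1+b^2\alpha$.

### 1.2 Summary of results

**(i) Learning the prior opens a gap.** Fix any $\alpha\ge1$ and any $\Delta\in(1,\Delta_c)$. Then $O(k)$ matrices suffice for weak recovery, but low-degree polynomials need $\Omega(k^2)$. The quadratic gap familiar from sparse PCA therefore appears over the whole range in which LAMP improves on PCA.

**(ii) At strong compression the thresholds are explicit.** For $\Delta>1$ put

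$$
\theta_*=\frac{\Delta-1}{b^2},\qquad \gamma_*=\big(\sqrt{1+\theta_*}-1\big)^2 .
$$

For the sign activation, $\alpha\to\infty$ and any fixed $\epsilon>0$, we obtain the complete phase diagram.

| Number of matrices | Weak recovery |
|---|---|
| $n\le(\theta_*-\epsilon)k$ | impossible |
| $(\theta_*+\epsilon)k\le n\le(\gamma_*-\epsilon)k^2$ | possible, but not with degree at most $k^{1/500}$ |
| $n\ge(\gamma_*+\epsilon)k^2$ | possible in polynomial time |

The last two rows hold for every activation in Section 1.1.

The closest earlier results concern a fixed number of matrices with correlated spikes [4, 5]. Yang, Sen and Lu [5] find the sharp spectral threshold using the limiting Gram matrix of the spikes, and show that there is no gap for a broad class of priors. In (1) the number of matrices grows, and the correlations are unknown and of size $k^{-1/2}$. Agterberg [6] studies matrices with a common subspace and gives low-degree evidence for a gap through a rank-one detection problem. For a non-linear activation, our spikes do not lie in a $k$-dimensional subspace. Sharp low-degree estimation thresholds for a single spiked matrix with a separable prior are proved in [7, 8].

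The next three sections state the theorems. All proofs are in the appendix.

## 2 Information-theoretic limits

**Theorem 1.**

1. Let $\theta>0$ and $\Delta<1+b^2\theta$. There is $\alpha_0$ such that weak recovery is possible when $n\ge\theta k$ and $\alpha\ge\alpha_0$.
2. Let $\alpha$ be fixed and $\Delta<1+b^2\alpha$. There is $C$ such that weak recovery is possible when $n\ge Ck$.
3. Let $\varphi=\mathrm{sign}$, $\Delta>1+b^2\theta$, $n\le\theta k$ and $\alpha\to\infty$. Then $\sup_f\mathrm{Corr}(f)\to0$, even if all the $z^a$ are revealed.

The threshold $1+b^2n/k$ is $\Delta_c$ with $p$ replaced by $n$. The reason is that the array $\varphi(w_i\cdot z^a/\sqrt k)$ treats the rows $w_i$ of $W$ and the latent vectors symmetrically. When $p\gg k$, an exhaustive search over the latent vectors costs little information, and they then act as known weights. The same value arises if the criterion of [5] is applied formally with $n\asymp k$.

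## 3 Low-degree estimation with an unknown generator

Define

$$
\Delta_{\rm alg}(\gamma)=1+b^2(\gamma+2\sqrt\gamma), \tag{3}
$$

so that $\Delta_{\rm alg}(\gamma_*)=\Delta$.

**Theorem 2.** Let $\gamma>0$, $\Delta>\Delta_{\rm alg}(\gamma)$ and $n\le\gamma k^2$. For large $k$ and all $\alpha\ge1$, every estimator whose entries are polynomials of degree at most $k^{1/500}$ in $(Y^1,\dots,Y^n)$ satisfies

$$
\mathrm{Corr}(f)^2\le C(\varphi,\gamma,\Delta)/p .
$$

This order is already achieved by $f=I_p$, which ignores the data. We have not optimized the exponent $1/500$. The theorem is unconditional for polynomials. For general efficient algorithms it is evidence of hardness only, and such predictions have known exceptions [9].

The proof starts from the cumulant bound of Schramm and Wein [10]. We expand the cumulants in the overlaps of the latent vectors and dominate their sum by moments of a much smaller Wishart matrix. The spectral edge of that matrix gives (3). In the linear case (3) equals $(1+\sqrt\gamma)^2$, which is also the edge of a sum of $\gamma k^2$ random product projections in dimension $k^2$ [11].

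## 4 A spectral method that learns its prior

We run LAMP with the covariance replaced by a matrix computed from $Y^2,\dots,Y^n$. This matrix is a sum over self-avoiding walks, as in [12]. Here each step of a walk may use a different observed matrix.

A word $a=(a_1,\dots,a_d)\in\{2,\dots,n\}^d$ is *non-crossing* if it has no subsequence of the form $x,y,x,y$ with $x\ne y$. Let $s(a)$ be its number of distinct letters. Let $\chi(a)$ be the number of changes between consecutive letters of $(1,a_1,\dots,a_d,1)$. Put $c(a)=b^{\chi(a)}k^{-s(a)}$ for non-crossing words and $c(a)=0$ otherwise. Define the symmetric matrix

$$
K_{ij}=p^{-d/2}\sum_{\substack{i_0,\dots,i_d\ \text{distinct}\\ i_0=i,\ i_d=j}}\ \sum_a c(a)\prod_{t=1}^dY^{a_t}_{i_{t-1}i_t}. \tag{4}
$$

We keep exactly $n=\lfloor\gamma k^2\rfloor$ matrices. Then

$$
\sum_ac(a)^2\longrightarrow\mu_d:=\sum\gamma^sb^{2\chi},
$$

where the last sum is over the non-crossing equality patterns of length $d$.

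**Algorithm** (with constants $d$ and $L$).

1. Compute $4K/\mu_d$ and clip its eigenvalues to $[1/L,L]$. Call the result $B$.
2. Compute a top unit eigenvector $u$ of
$$
H=B^{1/2}\Big(\frac{Y^1}{\sqrt p}-\frac{\Delta\operatorname{tr}B}{p}\,I_p\Big)B^{1/2}. \tag{5}
$$
3. Return $\hat v=B^{1/2}u/\|B^{1/2}u\|$.

**Theorem 3.** Let $\gamma>0$ and $\Delta<\Delta_{\rm alg}(\gamma)$. There are constants $d$, $L$ and $\alpha_0$ such that, for $n\ge\gamma k^2$ and $\alpha\ge\alpha_0$, the algorithm runs in polynomial time and

$$
\liminf\ \mathbb E(\hat v\cdot v)^2/p>0 .
$$

The exponent of the running time depends on the distance to the threshold.

The nesting in non-crossing words has a simple interpretation. A faint estimate of the prior makes each matrix more informative about the prior, which in turn improves the estimate. The threshold (3) is the point at which the generating function of this feedback diverges (Lemma C.1).

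We do not determine the exact constants at fixed $\alpha$, and we do not treat deeper generators.

# Appendix

Constants $C$ do not depend on $k,p,n$ and may change from line to line. Auxiliary symbols are local to each section.

## A Expansion in the latent overlaps

Write $Z=(z^a)_a$ and $Q_{aa'}=z^a\cdot z^{a'}/k$, and call the indices $a$ *labels*. Given $Z$, the rows $(v_i^a)_a$ are independent copies of $(\varphi(x_a))_a$ with $x\sim\mathcal N(0,Q)$. For a list $B=(a_1,\dots,a_q)$ of labels, possibly with repetitions, let $\Phi_B$ be the joint cumulant of $\varphi(x_{a_1}),\dots,\varphi(x_{a_q})$ given $Z$. It vanishes for odd $q$.

We use multigraphs on the labels and call their edges *links*. Self-links are allowed, and an isolated label counts as a component. A multigraph is *even* if all its degrees are even. For a multigraph $N$ with $|N|$ links, put

$$
Q^N=\prod_{aa'\in N}(Q_{aa'}-\delta_{aa'}).
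$$

**Lemma A.1.** The function $\Phi_B$ has a Taylor series $\sum_Nc_B(N)Q^N$ at $Q=I$. Let $\varepsilon=\max_{a,a'\in B}|Q_{aa'}-\delta_{aa'}|$. For all $Z$ and all $J\ge q$,

$$
\sum_{|N|=j}|c_B(N)|\le(Cq)^{3(q+j)},\qquad
\Big|\Phi_B-\sum_{|N|<J}c_B(N)Q^N\Big|\le(Cq)^{3(q+J)}\varepsilon^J ,
$$

with $C$ depending only on $\varphi$.

If $c_B(N)\ne0$, then $N$ connects all labels of $B$, and the degree of each label has the parity of its multiplicity in $B$. The constant term of $\Phi_{aa}$ is $1$. For $a\neq a'$, the coefficient of $Q_{aa'}$ in $\Phi_{aa'}$ is $b$.

*Proof.* Restrict $Q$ to the distinct labels of $B$, and let it be complex symmetric with $\varepsilon\le1/(2q)$. Then $\|Q-I\|\le1/2$. Hence $\operatorname{Re}x^\top Q^{-1}x\ge\frac29\|x\|^2$ for real $x$, and $|\det Q|\ge2^{-q}$. The Gaussian integrals defining the moments are therefore analytic, and the moment–cumulant formula gives $|\Phi_B|\le(Cq)^{2q}$.

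Cauchy's inequality gives $|c_B(N)|\le(Cq)^{2q}(2q)^{|N|}$. There are at most $q^{2j}$ multigraphs with $j$ links. This proves the first bound, and also the second when $\varepsilon\le1/(4q^3)$. For larger $\varepsilon$, bound the polynomial and $\Phi_B$ separately, using $|\Phi_B|\le(Cq)^{2q}(1+\varepsilon)^{q/2}$ for real covariances.

The cumulant vanishes if the labels split into two groups with no correlation between them. This gives connectivity. The parity statement follows by changing the sign of one $x_a$. The two stated coefficients are $\mathbb E\varphi(g)^2$ and $(\mathbb Eg\varphi(g))^2$. ∎

A *pairing* $\pi$ of an even multigraph $N$ matches the link-ends at each label. It decomposes $N$ into closed trails, which we call *loops*. Its cost is

$$
e(\pi)=|N|-\#\text{loops}.
$$

It is *proper* if no loop consists of a single link. Wick's formula gives

$$
\mathbb E\prod_{aa'\in N}Q_{aa'}=\sum_\pi k^{-e(\pi)},\qquad \mathbb E\,Q^N=\sum_{\pi\text{ proper}}k^{-e(\pi)} .
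$$

Both expectations vanish if $N$ is not even. The joint cumulant of $Q^{N_1},\dots,Q^{N_r}$ is the second sum for $N=N_1\sqcup\dots\sqcup N_r$, restricted to pairings whose loops connect $N_1,\dots,N_r$.

**Lemma A.2.** Let $N$ be even, with $\ell$ links, $s$ labels and $h$ components. Let $\pi$ be a pairing of $N$.

1. For $y>0$, $\sum_{\pi'} y^{-e(\pi')}\le y^{h-s}(1+2\ell/y)^\ell$. In particular $e(\pi)\ge s-h$.
2. If $h=1$, $N=N_1\sqcup\dots\sqcup N_r$ with each $N_j$ even, and $\pi$ connects the $N_j$, then $e(\pi)\ge(s-1)+(r-1)$.
3. An even multigraph $N'$ with at most $j$ links outside $N$ has a pairing of cost at most $e(\pi)+j$.
4. Let $\pi$ be proper. Suppose that deleting $t$ links, made up of self-links and pairs of parallel links, leaves $N$ connected. Then $e(\pi)\ge s-1+t/2$.

*Proof.* (1) Induct on $\ell$. Fix a link-end at a label $a$ and sum over its partner. Closing a self-link removes it and contributes a factor $1$. Any other choice merges two links, contributes $1/y$, and increases $h$ by at most one.

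At most one choice closes a self-link or increases $h$. If the fixed link is a self-link, merging does not change $h$. Otherwise it leads into a component of $N-a$, and each such component is joined to $a$ by an even number of links. So $h$ increases only if the two merged links are the only links from $a$ to that component. Each step thus costs at most a factor $1+2\ell/y$ relative to $y^{h-s}$. Letting $y\to\infty$ gives $e(\pi)\ge s-h$.

(2) We may assume $r\ge2$, so that every $N_j$ is non-empty. The cycle space of $N$ over $\mathbb F_2$ has dimension $\ell-s+1$. The loops span a subspace of dimension $\#\text{loops}$, and the $N_j$ span a subspace of dimension $r$. By connectivity these subspaces meet in $\{\emptyset,N\}$. Hence $\#\text{loops}+r-1\le\ell-s+1$.

(3) Keep the loops of $\pi$ that lie in $N'$, and pair the remaining ends arbitrarily. Each deleted link destroys at most one loop.

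(4) First remove the designated self-links from their loops. A loop that survives loses one unit of cost per deleted link. A loop that disappears had $j\ge2$ links and cost $j-1\ge j/2$.

Next remove the parallel pairs one at a time. If the two links lie in different loops, the two remaining trails can be joined into one loop. If they lie in the same loop, only that loop is affected. In both cases two links and at most one loop are lost, so the cost drops by at least one. Apply (1) to what remains. ∎

**Lemma A.3.** Consider a fixed family of lists that uses $s$ labels. Suppose the labels form $h$ components when those in a common list are joined. Then

$$
\Big|\mathbb E\prod_B\Phi_B\Big|\le Ck^{h-s}.
$$

For a fixed non-crossing cyclic word with $s$ letters and $\chi$ changes,

$$
\mathbb E\prod_t\Phi_{a_ta_{t+1}}=(b^\chi+o(1))\,k^{1-s}.
$$

*Proof.* Truncate each series at a large fixed order $J$. The error is $O(k^{-J/2})$. Every multigraph that appears has $h$ components, so Lemma A.2(1) gives the first claim.

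For the second claim, Lemma A.2(4) shows that only the term $b^\chi\,\mathbb E\prod_{t:a_t\ne a_{t+1}}Q_{a_ta_{t+1}}$ matters. This expectation is at most $(1+o(1))k^{1-s}$ by Lemma A.2(1). It is at least $k^{1-s}$ by induction on $s$. Indeed, some letter occupies a cyclic interval, and integrating it out merges its two links with a factor $1/k$. If a self-link results, keep only the Wick terms in which it closes on itself. ∎

## B Proof of Theorem 2

### B.1 Reduction to cumulants

We use the following bound [10, Theorem 2.2 and Section 2.5]. Suppose a random vector $X$ is observed in independent standard Gaussian noise, and $x$ is a function of $X$. Then every polynomial $f$ of degree at most $D$ in the observation satisfies

$$
(\mathbb E fx)^2\le\mathbb Ef^2\cdot\sum_{d=0}^D\frac1{d!}\sum_{j_1,\dots,j_d}\kappa(x,X_{j_1},\dots,X_{j_d})^2 ,
$$

where $\kappa$ denotes the joint cumulant.

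Our data are obtained by symmetrizing and rescaling the observations $v_i^av_j^a/\sqrt{2\Delta p}+\mathcal N(0,1)$. Apply the bound to each entry of $vv^\top$ and use Cauchy–Schwarz. This gives

$$
\mathrm{Corr}(f)^2\le\frac1{p^2}\sum_{d=0}^D\frac{S_d}{d!\,(2\Delta p)^d},\qquad S_d=\sum_{i,a}\kappa(i,a)^2 . \tag{6}
$$

Here there are $m=d+1$ *edges*, numbered $0,\dots,d$. Edge $t$ has a label $a_t$, with $a_0=1$, and two half-edges with indices $i_t,i_t'\in[p]$. The number $\kappa(i,a)$ is the joint cumulant of the $m$ variables $v^{a_t}_{i_t}v^{a_t}_{i'_t}$. All estimates below are uniform in $m\le k^{1/500}+1$.

Let $\sigma$ be a partition of the $2m$ half-edges into blocks of even size. The blocks are the vertices of a graph with $m$ edges. Let $r$ be its number of components, and let $F_j$ be the product of $\Phi_B$ over the blocks of component $j$. Let $T_\sigma(a)$ be the joint cumulant of $F_1,\dots,F_r$ over $Z$. Conditional independence of the rows and the law of total cumulance give

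$$
\kappa(i,a)=\sum_{\sigma:\ i\text{ constant on blocks}}T_\sigma(a).
$$

Put $u=u(\sigma)=m-|\sigma|$. Call a block *large* if its size is at least four. The large blocks have total size at most $4u$.

An index pattern $\sigma'$ has at most $(2m)^{4u(\sigma')}$ even refinements. Conversely, at most $m^{2j}$ partitions arise from $\sigma$ by $j$ mergers. Cauchy–Schwarz and a geometric sum over $j$ therefore give

$$
S_d\le2p^m\sum_\sigma\Big(\frac{(2m)^4}{p}\Big)^{u(\sigma)}\sum_aT_\sigma(a)^2 . \tag{7}
$$

### B.2 A bound for one labelling

Set $y=k^{1/20}$ and $x=\lfloor k^{1/40}\rfloor$. Fix $\sigma$, and fix a partition $\bar\sigma$ into pairs that refines it.

Consider a labelling $a$ with $s$ distinct labels. Let $\bar N$ be the even multigraph with one link for each pair of $\bar\sigma$ whose two labels differ. Put $\chi=|\bar N|$, and let $M(a)=\sum_\pi x^{-e(\pi)}$, summed over the pairings of $\bar N$.

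**Lemma B.1.** For large $k$,

$$
|T_\sigma(a)|\le4k^{1-s}\,y^{1-r+9u}\,b^\chi\,\big(x^{s-1}M(a)\big)^{1/2}+k^{-3m}.
$$

*Proof.* If the blocks do not connect all labels, then $T_\sigma(a)=0$ by independence. Assume that they do.

Truncate each $\Phi_B$ at order $J=8m$. Each entry of $Q-I$ has $L^q$ norm at most $Cq/\sqrt k$, so $\|\varepsilon\|_{L^{mJ}}\le Cm^4/\sqrt k$. By Lemma A.1, each remainder has $L^m$ norm at most $(Cm)^{62m}k^{-4m}$. Also $\|\Phi_B\|_{L^m}\le(Cm)^{2|B|}$. The coefficients in the moment–cumulant formula have total size at most $m^m$. By Hölder's inequality, the truncation changes $T_\sigma(a)$ by at most $k^{-3m}$.

The truncated cumulant is a sum of terms $k^{-e(\pi)}\prod_Bc_B(N_B)$. In each term, $N=\bigsqcup_BN_B$ is connected, each of the $r$ components contributes an even part of $N$, and $\pi$ is a proper pairing that connects these parts.

Let $\chi_0\ge\chi-2u$ be the number of two-element blocks of $\sigma$ with distinct labels. Each contributes one compulsory link. Call the other $t=|N|-\chi_0$ links *extra*. Put $\delta=e(\pi)-s+1$. We claim that

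$$
\delta\ge r-1,\qquad \delta\ge t/2-4u,\qquad x^{-\delta}\le x^{s-1+2u}M(a). \tag{8}
$$

The first inequality is Lemma A.2(2).

For the second, identify the labels within each large block. This lowers $s$ by at most $4u$ and does not change the loops. The extra links are now self-links or come in parallel pairs, and deleting them leaves the graph connected. So Lemma A.2(4) applies.

The third follows from Lemma A.2(3), because at most $2u$ links of $\bar N$ lie outside $N$.

Since $\delta\ge0$ and $y^4\sqrt x\le k$, the inequalities (8) imply

$$
k^{-e(\pi)}\le k^{1-s}\cdot y^{-\delta}\cdot y^{1-r}\cdot y^{8u-t}\cdot\big(x^{s-1+2u}M(a)\big)^{1/2}.
$$

As $|N|\le8m^2$, Lemma A.2(1) gives $\sum_\pi y^{-\delta}\le2$.

It remains to sum $y^{-t}\prod_B|c_B(N_B)|$, which factorizes over the blocks. By Lemma A.1:

- a pair with distinct labels contributes $b+O(1/y)$;
- a pair with equal labels contributes $1+O(1/y)$;
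- a large block contributes at most $2(Cm)^{3|B|}$.

The product is at most $2b^\chi(Cm)^{12u}$. Finally, $(Cm)^{12}x\le y$ for large $k$. ∎

### B.3 Comparison with a Wishart matrix

An equality pattern with $s$ labels comes from at most $(\gamma k^2)^{s-1}$ labellings. Lemma B.1 therefore gives

$$
\sum_aT_\sigma(a)^2\le1+32\,y^{2-2r+18u}\sum_{\text{patterns}}(\gamma x)^{s-1}b^{2\chi}M(a). \tag{9}
$$

Let $n'=\lceil\gamma x\rceil+m$. Let $Q'$ be $1/x$ times the Gram matrix of $n'$ standard Gaussian vectors in $\mathbb R^x$, and put

$$
\Gamma=(1-b^2)I+b^2Q'.
$$

Each pattern has at least $(\gamma x)^{s-1}$ realizations in $[n']^m$ with $a_0=1$. For each realization, the product of the entries of $\Gamma$ over the pairs of $\bar\sigma$ has expectation at least $b^{2\chi}M(a)$. This holds because $\Gamma_{aa}=1+b^2(Q'_{aa}-1)$ and all Wick terms are non-negative.

The graph of $\bar\sigma$ consists of $\bar r\le r+u$ cycles. Let their lengths be $m_1,\dots,m_{\bar r}$, with edge $0$ in the first. The sum over patterns in (9) is then at most

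$$
\mathbb E\Big[(\Gamma^{m_1})_{11}\prod_{j\ge2}\operatorname{tr}\Gamma^{m_j}\Big]\le(n')^{r+u-1}\,\mathbb E\|\Gamma\|^m .
$$

Fix $\Delta'\in(\Delta_{\rm alg}(\gamma),\Delta)$. By the standard bound on the norm of a Gaussian matrix, the $L^{2m}$ norm of $\|Q'\|^{1/2}$ is at most

$$
1+\sqrt{n'/x}+C\sqrt{m/x}=1+\sqrt\gamma+o(1).
$$

Since $1-b^2+b^2(1+\sqrt\gamma)^2=\Delta_{\rm alg}(\gamma)$, we get $\mathbb E\|\Gamma\|^m\le(\Delta')^m$. As $n'\le y$,

$$
\sum_aT_\sigma(a)^2\le33\,y^{19u}(\Delta')^m .
$$

There are at most $(2m-1)!!\,m^{2u}$ partitions with a given $u$, and $m^6y^{19}/p\to0$. So (7) gives

$$
S_d\le Cp^m(2m-1)!!\,(\Delta')^m .
$$

Insert this in (6) and use $(2d+1)!!\le(d+1)2^dd!$. We obtain

$$
\mathrm{Corr}(f)^2\le\frac Cp\sum_{d\ge0}(d+1)(\Delta'/\Delta)^d ,
$$

and the series converges. ∎

## C Proof of Theorem 3

### C.1 Growth of the weights

**Lemma C.1.** If $\Delta<\Delta_{\rm alg}(\gamma)$, then $\sup_d\mu_d/\Delta^d=\infty$.

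*Proof.* Let $G=\sum_{d\ge1}\mu_dt^d$ for $t>0$. A non-crossing word splits uniquely into $j\ge1$ pieces on disjoint alphabets, each beginning and ending with the same letter. There are $j+1$ changes at the boundaries of the pieces. Within a piece, each gap between occurrences of the outer letter is empty or is a non-crossing word on new letters.

If $P$ is the generating function of one piece, it follows that

$$
G=\sum_{j\ge1}b^{2j+2}P^j,\qquad P=\gamma\sum_{j\ge1}t^j(1+G)^{j-1}.
$$

If $G<\infty$, then $\omega=b^2P$ lies in $(0,1)$. Summing both series gives

$$
\frac1t=1+b^2\Big(\gamma+\frac{\omega}{1-\omega}+\gamma\,\frac{1-\omega}{\omega}\Big)\ge\Delta_{\rm alg}(\gamma).
$$

So $G=\infty$ when $\Delta<1/t<\Delta_{\rm alg}(\gamma)$, which proves the lemma. ∎

### C.2 Properties of the learned matrix

Write $K=K_0+K_1$, where $K_0$ is (4) with every $Y^a$ replaced by $\sqrt\Delta\,\xi^a$.

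**Lemma C.2.** For fixed $d$, with constants independent of $\alpha\ge1$:

1. $\mathbb E\|K_0\|_F^2=(1+o(1))\,p\Delta^d\mu_d$ and $\mathbb E\|K_1\|_F^2\le Ck$.
2. $v^\top Kv/p\to\mu_d$ in probability.
3. $\|Kv\|^2/p$ is bounded in probability.

*Proof.* (1) In each entry of $K_0$, distinct choices of path and word give orthogonal terms. This proves the first assertion.

For $K_1$, choose the non-empty set $S\subset[d]$ of steps that use the signal. At a vertex between two signal steps, write

$$
v_i^av_i^{a'}=\Phi_{aa'}+(v_i^av_i^{a'}-\Phi_{aa'}).
$$

Let $T$ be the set of vertices at which the first summand is chosen. These vertices join the signal steps into $r=|S|-|T|\ge1$ *runs*. It suffices to bound the term belonging to each pair $(S,T)$.

Summing over the indices at $T$ gives a deterministic factor of at most $p^{|T|}$. Every other vertex touches a noise entry or carries a function of its row that is centred given $Z$. Hence two tuples of remaining indices give orthogonal terms unless they coincide as sets. The expected squared Frobenius norm of the term is thus at most

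$$
Cp^{-d-|S|}\,p^{2|T|}\,p^{d+1-|T|}\,\mathcal V=Cp^{1-r}\mathcal V ,
$$

where $\mathcal V$ is the second moment of the sum over words for one tuple.

Expand $\mathcal V$ over pairs of words $a,\tilde a$. They must agree outside $S$. Integrate the rows given $Z$:

- a vertex in $T$ gives $\Phi_{a_ta_{t+1}}\Phi_{\tilde a_t\tilde a_{t+1}}$;
- a vertex touching exactly one signal step gives $\Phi_{a_t\tilde a_t}$;
- a centred product gives $\Phi_{a_t\tilde a_t}\Phi_{a_{t+1}\tilde a_{t+1}}+\Phi_{a_t\tilde a_{t+1}}\Phi_{a_{t+1}\tilde a_t}+\Phi_{a_ta_{t+1}\tilde a_t\tilde a_{t+1}}$.

In each resulting product, every run of $\tilde a$ is joined to a run of $a$. So the labels form at most $r$ components.

Let $A,\tilde A$ be the alphabets of the two words, and let $E$ be the set of letters that either word uses on $S$. By Lemma A.3, each equality pattern contributes at most

$$
Ck^{2|A\cup\tilde A|}\,k^{-|A|-|\tilde A|}\,k^{r-|E|}=Ck^{r+|A\triangle\tilde A|-|E|}\le Ck^r ,
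$$

because $A\triangle\tilde A\subset E$. The term is therefore at most $Cp(k/p)^r\le Ck$.

(2) The quadratic form closes the path with one more signal step. This step has label $1$ and no factor $p^{-1/2}$. Make the same decomposition, now with $r=|S|+1-|T|$.

If $r\ge1$, the label $1$ adds one letter that is not summed over, so $\mathcal V\le Ck^{r-1}$. The second moment of the term is at most $Cp^{2-r}k^{r-1}=o(p^2)$.

The only term with $r=0$ equals $(1+o(1))pX$, where

$$
X=\sum_ac(a)\,\Phi_{1a_1}\Phi_{a_1a_2}\cdots\Phi_{a_d1}.
$$

Lemma A.3 gives $\mathbb EX\to\mu_d$. The terms of $X^2$ correspond to cyclic words $(1,a,1,\tilde a)$. For disjoint alphabets these are non-crossing, and they contribute $\mu_d^2+o(1)$ to $\mathbb EX^2$. Every other pattern contributes $O(k^{-|A\cap\tilde A|})=o(1)$. Hence $X\to\mu_d$ in $L^2$.

(3) The matrix $K_0$ is independent of $v$, and $\mathbb Evv^\top\preceq CI$. So $\mathbb E\|K_0v\|^2\le Cp$.

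Put $\Sigma=\mathbb E[vv^\top\mid W]$. Since $z^1$ is independent of $(W,K_1)$,

$$
\mathbb E[\|K_1v\|^2\mid W,K_1]\le\|\Sigma\|\,\|K_1\|_F^2 .
$$

It therefore suffices to show that $\|\Sigma\|\le Cp/k$ with high probability.

Let $R$ be the Gram matrix of the normalized rows of $W$. The Hermite expansion of $v$ in $z^1$ has no constant term. It gives $\Sigma=\sum_{j\ge1}D_jR^{\circ j}D_j$, where $R^{\circ j}$ is the entrywise power and the $D_j$ are diagonal with $\sum_jD_j^2=\operatorname{diag}\Sigma$. Schur's inequality gives $\|R^{\circ j}\|\le\|R\|$, so $\|\Sigma\|\le\|R\|\max_i\Sigma_{ii}$. With high probability, all row norms lie in $[\sqrt k/2,2\sqrt k]$ and $\|W\|\le3\sqrt p$. On this event $\|R\|\le Cp/k$ and $\Sigma_{ii}\le C$. ∎

### C.3 LAMP with an inexact covariance

**Lemma C.3.** Let $B$ and $v$ be deterministic, with

$$
I/L\preceq B\preceq LI,\qquad\|v\|^2\le2p,\qquad v^\top Bv\ge2p,\qquad\Delta\operatorname{tr}B^2\le p/2 .
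$$

Then the estimator defined by (5) satisfies $(\hat v\cdot v)^2/p\ge c(L,\Delta)>0$ with probability tending to one, uniformly in $B$ and $v$.

*Proof.* Put $A=\sqrt{\Delta/p}\,\xi^1$, $\zeta=\Delta\operatorname{tr}B/p$ and $H_0=B^{1/2}(A-\zeta I)B^{1/2}$.

*Upper bound without the spike.* Let $g$ be a standard Gaussian vector. The increments of $x^\top\xi^1x$ have no larger variance than those of $2\|x\|\,g\cdot x$. By the Sudakov–Fernique inequality, with $x=B^{1/2}u$ and $\|u\|=1$,

$$
\mathbb E\lambda_{\max}(H_0)\le\mathbb E\sup_x\Big(2\sqrt{\Delta/p}\,\|x\|\,g\cdot x-\zeta\|x\|^2\Big)\le\frac{\Delta}{p\zeta}\,\mathbb E\sup_x(g\cdot x)^2=1 .
$$

Gaussian concentration gives $\lambda_{\max}(H_0)\le1+o(1)$ with high probability.

*Lower bound with the spike.* Define

$$
h^0=v,\qquad h^{t+1}=ABh^t-\zeta Bh^{t-1},\qquad h^{-1}=0 .
$$

By passing to subsequences, assume that all normalized traces and quadratic forms of $B$ and $v$ used below converge.

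We apply state evolution for non-separable functions [13, Theorem 3] to the Lipschitz map $h\mapsto\sqrt\Delta Bh$. It states that, for fixed $T$, uniformly pseudo-Lipschitz functions of $(v,h^1,\dots,h^{T+1})$ differ by $o(1)$ in probability from their Gaussian expectations. In these expectations the $h^t$ are independent $\mathcal N(0,\sigma_t^2I)$ vectors, with

$$
\sigma_t^2=\lim\frac{\Delta\|Bv\|^2}{p}\Big(\frac{\Delta\operatorname{tr}B^2}{p}\Big)^{t-1}\in(0,C2^{-t}] .
$$

Let $x=B(h^0+\dots+h^T)$. Summing the recursion gives

$$
(A-\zeta I-B^{-1})x=-v+h^{T+1}-\zeta Bh^T .
$$

Let $\omega=\lim v^\top Bv/p\ge2$ and $u_0=B^{-1/2}x$. State evolution gives $v\cdot x/p\to\omega$ and $\|u_0\|^2\le Cp$, with $C$ independent of $T$. It also gives

$$
\frac1p\,u_0^\top(H-I)u_0\ge\omega^2-\omega-C2^{-T}-o(1).
$$

Taking $T$ large shows that $\lambda_{\max}(H)\ge1+1/C$ with high probability.

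Finally, the top eigenvector satisfies $\lambda_{\max}(H)=u^\top H_0u+(v\cdot B^{1/2}u)^2/p$, and $\|B^{1/2}u\|^2\le L$. The two eigenvalue bounds prove the claim. ∎

### C.4 End of the proof

By Lemma C.1, choose $d$ with $\mu_d\ge1000\,\Delta^{d+1}$. By Lemma C.2(1), choose $\alpha_0$ so that $\mathbb E\|K\|_F^2\le2p\Delta^d\mu_d$ for large $k$.

Put $\tilde K=4K/\mu_d$. Markov's inequality gives $\Delta\|\tilde K\|_F^2\le p/4$ with probability at least $3/4$. The clipped matrix satisfies

$$
\operatorname{tr}B^2\le\|\tilde K\|_F^2+p/L^2,\qquad v^\top Bv\ge v^\top\tilde Kv-\|\tilde Kv\|^2/L .
$$

Also $\|v\|^2/p\to1$ in probability. By Lemma C.2(2) and (3), for large $L$ the hypotheses of Lemma C.3 hold with probability at least $1/2$. Since $(B,v)$ is independent of $\xi^1$, the theorem follows. The sum (4) has polynomially many terms because $d$ is fixed. ∎

## D Proof of Theorem 1

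### D.1 Two standard tools

For an observation of the form signal plus noise, let $\mathsf{KL}[\cdot]$ denote its divergence from the law of the noise alone. Put $\lambda=1/\Delta$ and

$$
F(\lambda)=\mathsf{KL}\big[(\sqrt{\lambda/p}\,v^a(v^a)^\top+\xi^a)_a\big].
$$

The I-MMSE formula [14] and exchangeability of the labels give

$$
F'(\lambda)=\frac{np}4\sup_f\mathrm{Corr}(f)^2 .
$$

This derivative is non-decreasing. So $F(\lambda)\ge cnp$ implies weak recovery at $\lambda$, and $F(\lambda)=o(np)$ rules it out at every smaller $\lambda$. The same holds when $Z$ is revealed and $F$ is the conditional divergence.

We also use Guerra's interpolation bound, as in [15]. For random vectors $u^1,\dots,u^n$ with any joint law having finite fourth moments, and any $\beta>0$,

$$
\mathsf{KL}[(u^a+g^a)_a]\le\mathsf{KL}\big[(\sqrt\beta\,u^a(u^a)^\top+\xi^a)_a\big]+\frac n{4\beta}, \tag{10}
$$

where the $g^a$ are standard Gaussian vectors.

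To see this, observe both channels, with signal-to-noise ratios $1-t$ and $t\beta$. Write $\langle\cdot\rangle$ for the posterior mean. The derivative of the divergence in $t$ is

$$
\sum_a\mathbb E\Big(\frac\beta4\|\langle u^a(u^a)^\top\rangle\|_F^2-\frac12\|\langle u^a\rangle\|^2\Big)\ge-\frac n{4\beta},
$$

because $\|\langle uu^\top\rangle\|_F\ge\|\langle u\rangle\|^2$.

### D.2 Recovery

For part (1), we may take $n=\lceil\theta k\rceil$. Let $\tilde Y=(\sqrt\tau\,v^a+g^a)_a$. By (10),

$$
F\ge\mathsf{KL}[\tilde Y]-np\Delta\tau^2/4,\qquad \mathsf{KL}[\tilde Y]=\mathbb E\,\mathsf{KL}[\tilde Y\mid Z]-I(Z;\tilde Y).
$$

Given $Z$, the $p$ rows of $\tilde Y$ are independent with covariance $I+\tau\Phi$, where $\Phi=(\Phi_{aa'})$. Gaussians maximize entropy at fixed covariance, so

$$
\mathsf{KL}[\tilde Y\mid Z]\ge\frac p2\operatorname{tr}\big(\tau\Phi-\log(I+\tau\Phi)\big)\ge p\Big(\frac{\tau^2}4\operatorname{tr}\Phi^2-\frac{\tau^3}6\operatorname{tr}\Phi^3\Big).
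$$

Lemma A.3 gives $\mathbb E\operatorname{tr}\Phi^2=n(1+b^2\theta+o(1))$ and $\mathbb E\operatorname{tr}\Phi^3\le Cn$.

Next, $I(Z;\tilde Y)\le I(Z;\tilde Y\mid W)=nI(z^1;\tilde Y^1\mid W)$. Let $z'$ be a $\rho$-correlated copy of $z^1$, and put $v'=\varphi(Wz'/\sqrt k)$. Revealing $z'$ gives

$$
I(z^1;\tilde Y^1\mid W)\le\frac k2\log\frac1{1-\rho^2}+\frac\tau2\,\mathbb E\|v-v'\|^2 .
$$

As $k\to\infty$, $\mathbb E\|v-v'\|^2/p$ tends to $\eta(\rho)=\mathbb E(\varphi(g)-\varphi(g'))^2$, where $g,g'$ are standard Gaussians with correlation $\rho$. Since $\varphi$ is square integrable, $\eta(\rho)\to0$ as $\rho\to1$. Altogether,

$$
\frac F{np}\ge\frac{\tau^2}4(1+b^2\theta-\Delta)-C\tau^3-\frac\tau2\eta(\rho)-\frac{k}{2p}\log\frac1{1-\rho^2}-o(1). \tag{11}
$$

Choose $\tau$ small, then $\rho$ close to $1$, then $\alpha_0$ large. This proves part (1).

The quantity $\mathsf{KL}[\tilde Y]$ is unchanged when $n$ and $p$ are exchanged. So for fixed $\alpha$, (11) also holds with $\theta$ replaced by $\alpha$ and $k/p$ replaced by $k/n$. This proves part (2). ∎

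### D.3 Impossibility for the sign activation

Reveal $Z$, and take $n=\lfloor\theta k\rfloor=o(p)$. It suffices to prove $F=o(np)$ for every $\Delta>1+b^2\theta$.

Let $x\in\{\pm1\}^n$ have the law of one row given $Z$. For $\tau\in[0,\lambda]^n$, put

$$
G_Z(\tau)=\mathsf{KL}[(\sqrt{\tau_a}\,x_a+g_a)_a\mid Z].
$$

**Step 1: reduction to one row.** We adapt the Franz–Parisi argument of [16] to show that

$$
F\le p\,\mathbb E\sup_\tau\big(G_Z(\tau)-\Delta\|\tau\|^2/4\big)+o(np). \tag{12}
$$

Let $(u^a)_a$ be a fresh draw of the spikes given $Z$, and put $R_a=u^a\cdot v^a/p$. The likelihood ratio is the average over this draw of

$$
\exp\sum_a\Big(\tfrac12\sqrt{\lambda/p}\,(u^a)^\top\xi^au^a+\tfrac12\lambda pR_a^2-\tfrac14\lambda p\Big).
$$

Split the average according to the value $R=m$. There are at most $(p+1)^n$ values. The logarithm of each part is sub-Gaussian in the noise, with variance proxy $O(np)$. At a cost $O(n\sqrt{p\log p})=o(np)$, it therefore suffices to bound the largest noise average of these logarithms.

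Fix $m$. Interpolate between the quadratic Gaussian field and the linear field $\sum_a\sqrt{\lambda|m_a|}\,g^a\cdot u^a$. For two configurations with overlaps $q_a$, the covariances of these fields differ by

$$
\lambda p\sum_a\big(q_a^2/2-|m_a|q_a\big)\ge-\lambda p\|m\|^2/2 .
$$

By Gaussian integration by parts, replacing the quadratic field by the linear one costs at most $\lambda p\sum_a(1/4-|m_a|/2+m_a^2/4)$.

Now add $\lambda\sum_am_a(u^a\cdot v^a-pm_a)$ to the exponent. This term vanishes when $R=m$. Dropping the constraint then factorizes the rows, and yields the upper bound

$$
\sum_{i=1}^p\psi\big(m;(v_i^a)_a\big)-\frac{\lambda p}4\|m\|^2,
$$

where

$$
\psi(m;x^*)=\mathbb E_g\log\mathbb E_x\exp\sum_a\Big(\sqrt{\lambda|m_a|}\,g_ax_a+\lambda m_ax_ax_a^*-\frac{\lambda|m_a|}2\Big).
$$

The function $\psi$ vanishes at $m=0$. By integration by parts, it is $2\lambda$-Lipschitz in each $m_a$. Use Hoeffding's inequality on an $\epsilon$-net of $[-1,1]^n$ in the maximum norm. It shows that the average over rows differs from $\mathbb E_{x^*}\psi$, uniformly in $m$, by at most

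$$
Cn\Big(\epsilon+\sqrt{n\log(3/\epsilon)/p}\Big)
$$

in expectation. This is $o(n)$ when $\epsilon\to0$ slowly.

Finally, put $\tau_a=\lambda|m_a|$. Then $\mathbb E_{x^*}\psi$ is the mean log-likelihood ratio of the channel defining $G_Z(\tau)$, evaluated on data with some coordinates flipped in sign. By Gibbs' inequality it is at most the divergence of the flipped data, which equals $G_Z(\tau)$. This proves (12).

**Step 2: uniform concentration in $Z$.** We use the Wasserstein continuity of entropy [17]. For random vectors $X,X'\in\mathbb R^n$ of norm $O(\sqrt n)$, the differential entropies of $X+g$ and $X'+g$ differ by at most $C\sqrt n\,W_2(X,X')$.

Couple the rows for two values $Z,Z'$ through the same $w$. If $\vartheta_a$ is the angle between $z^a$ and $z'^a$, their $a$-th signs differ with probability $\vartheta_a/\pi$. Hence

$$
|G_Z(\tau)-G_{Z'}(\tau)|\le Cn\Big(\frac1n\sum_a\vartheta_a^2\Big)^{1/4}.
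$$

By concentration on a product of $n$ spheres, $G_Z(\tau)$ deviates from its median by more than $\epsilon n$ with probability at most $Ce^{-c\epsilon^4kn}$. Also $G_Z$ is $\frac12$-Lipschitz in each $\tau_a$, and $0\le G_Z\le\lambda n/2$. A union bound over a net of size $(C/\epsilon)^n$ gives

$$
\mathbb E\sup_\tau|G_Z(\tau)-\mathbb EG_Z(\tau)|=o(n).
$$

**Step 3: the mean.** Fix $\tau\ne0$. Apply (10), given $Z$, to the single vector $(\sqrt{\tau_a}\,x_a)_a$ with $\beta=1/(\Delta\|\tau\|^2)$. Bound the divergence on the right by the logarithm of the second moment of the likelihood ratio. Jensen's inequality in $Z$ then gives

$$
\mathbb EG_Z(\tau)\le\frac{\Delta\|\tau\|^2}4+\log\mathbb E\,e^{X^2/(2\Delta)},\qquad X=\sum_a\frac{\tau_a}{\|\tau\|}\operatorname{sign}(w\cdot z^a)\operatorname{sign}(w'\cdot z^a),
$$

where $w,w'$ are independent standard Gaussian vectors.

Write the angle between $w$ and $w'$ as $\pi/2-\vartheta$. Given $w$ and $w'$, the products of signs are independent with mean $2\vartheta/\pi=b\vartheta$. The density of $\vartheta$ is proportional to $\cos^{k-2}\vartheta$, which is symmetric and $(k-2)$-strongly log-concave. So $\vartheta$ is sub-Gaussian with variance proxy $1/(k-2)$.

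By Hoeffding's lemma and $\sum_a\tau_a\le\sqrt n\,\|\tau\|$, the variable $X$ is sub-Gaussian with variance proxy $1+b^2n/(k-2)$. This stays a fixed distance below $\Delta$, so the logarithm above is $O(1)$ uniformly in $\tau$. Together with Steps 1 and 2, this gives $F=o(np)$. ∎

## References

[1] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.

[2] B. Aubin, B. Loureiro, A. Maillard, F. Krzakala and L. Zdeborová. The spiked matrix model with generative priors. arXiv:1905.12385.

[3] J. Cocola, P. Hand and V. Voroninski. Nonasymptotic guarantees for spiked matrix recovery with generative priors. arXiv:2006.07953.

[4] Z. Li. The algorithmic phase transition in correlated spiked models. arXiv:2511.06040.

[5] X. Yang, S. Sen and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

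[6] J. Agterberg. Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

[7] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

[8] D. Fu, C. Jones, Y. Sohn and A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

[9] H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

[10] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. arXiv:2008.02269.

[11] A. Ambainis, A. W. Harrow and M. B. Hastings. Random tensor theory: extending random matrix theory to mixtures of random product states. Communications in Mathematical Physics, 2012.

[12] S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. FOCS, 2017.

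[13] R. Berthier, A. Montanari and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. arXiv:1708.03950.

[14] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Transactions on Information Theory, 2005.

[15] F. Krzakala, J. Xu and L. Zdeborová. Mutual information in rank-one matrix estimation. IEEE Information Theory Workshop, 2016.

[16] A. El Alaoui and F. Krzakala. Estimation in the spiked Wigner model: a short proof of the replica formula. arXiv:1801.01593.

[17] Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. IEEE Transactions on Information Theory, 2016.
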